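# Linear finite-difference schemes of optimal sparsity for approximating Finsler distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Varadhan's formula recovers a Riemannian distance from the logarithm of the solution to a linear equation. Bonnans, Bonnet and Mirebeau extended this method to Randers metrics, whose unit balls are still ellipsoids. We extend it, in any dimension $d\ge2$, to every strongly convex Finsler metric which is $C^3$, and analytic in the direction variable. On a Cartesian grid of scale $h$, we construct a diagonally dominant matrix with $O(|\ln h|^{d-1})$ entries per row whose inverse encodes all pairwise distances. On compact subsets of the domain, the error is $O(h|\ln h|)$ when the boundary does not obstruct the minimal path, and $O(\sqrt{h|\ln h|})$ in general. This sparsity is optimal: for some analytic norm, no translation invariant linear scheme with $o(|\ln h|^{d-1})$ entries per row, monotone or not, converges at an algebraic rate. For norms of class $C^s$, $s\ge3$, and an accuracy $h^\alpha$ with $\alpha<s/(s+2)$, the corresponding optimal number is $h^{-\alpha(d-1)/s+o(1)}$. In the analytic case, the resulting Sinkhorn iterations for Finslerian optimal transport have quasi-linear arithmetic cost.

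## 1 Introduction

A Finsler metric attaches to each point a possibly non-symmetric norm, whose unit ball is a general convex body. Such metrics describe the travel time of pressure waves in an anisotropic solid, or of a walker on a slope. Riemannian and Randers metrics are the special cases where the unit balls are ellipsoids, centered or not.

In these two cases the distance can be read from a *linear* equation. Varadhan's formula [18] underlies the heat method for Riemannian distances [8] and its use in optimal transport [16]. Bonnans, Bonnet and Mirebeau [4] treat Lipschitz Randers metrics in dimension 2 and 3. Their linear scheme is consistent at order $2/3$, and they prove convergence, without a rate, of the rescaled logarithm of its inverse matrix [4, Theorem 4.2].

The restriction to ellipsoids appears intrinsic, since inserting $\exp(-\psi/\varepsilon)$ in a scalar second order equation produces a quadratic equation for $\nabla\psi$. The heat flow of a general Finsler metric is non-linear [14], as are the usual distance solvers [12], and the linear operators of [20] are again tied to Randers metrics. We show that this restriction disappears if the scheme is not required to discretize a second order operator, and we determine how many entries per row this costs.

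Let $d\ge 2$, let $\mathcal F=(\mathcal F_x)_{x\in\mathbb R^d}$ be a field of possibly non-symmetric norms, and define
$$\mathcal F_x^*(p):=\max_{\mathcal F_x(v)\le1}\langle p,v\rangle,\qquad H(x,p):=\tfrac12\mathcal F^*_x(p)^2 .$$
We always assume that $\mathcal F$ is *regular*: $H$ is $C^3$ for $p\neq0$, it is bounded on $\mathbb R^d\times\mathbb S^{d-1}$ together with its derivatives up to order three, and $\nabla_p^2H\succeq c\,\mathrm{Id}$ for some $c>0$. A regular metric is said to be

- *of class $s$*, for an integer $s\ge3$, if the $p$-derivatives of $H$ up to order $s$ exist, are continuous in $p\ne0$, and are bounded on $\mathbb R^d\times\mathbb S^{d-1}$;
- *analytic*, if the functions $H(x,\cdot)$ extend holomorphically, with a common bound, to a fixed neighborhood of $\mathbb S^{d-1}$ in $\mathbb C^d$. No analyticity in $x$ is required.

Let $\Omega\subset\mathbb R^d$ be a smooth, bounded and connected open set, and let $K\subset\Omega$ be compact. We denote by $\operatorname{dist}$ and $\operatorname{dist}_\Omega$ the path-length distances of $\mathcal F$ in $\mathbb R^d$ and in $\overline\Omega$. A pair $(x,y)$ is *unobstructed* if some path realizing $\operatorname{dist}(x,y)$ lies in $K$. On the grid $\Omega_h:=\Omega\cap h\mathbb Z^d$ we consider schemes
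$$L_hu(x):=u(x)-\sum_{e\in\mathbb Z^d}w_e(x)\,u(x+he),\qquad u=0\text{ outside }\Omega_h, \tag{1}$$
and the associated numerical distance
$$U_h(x,y):=-h\ln\big[(L_h^{-1})_{xy}\big].$$
Thus the relaxation parameter is $\varepsilon=h$, a scaling which is inconsistent for the second order scheme [4, (45)].

**Theorem 1.1 (Analytic metrics).** *Let $\mathcal F$ be analytic. For small $h$ there are weights $w_e(x)\ge0$, determined by $h$ and by the norm $\mathcal F_x$, with $\sum_ew_e(x)\le 3/4$ and the following properties. At each point at most $C|\ln h|^{d-1}$ weights are non-zero, and their offsets obey $|e|\le C|\ln h|$. For all $x,y\in K\cap\Omega_h$,*
$$|U_h(x,y)-\operatorname{dist}_\Omega(x,y)|\le\begin{cases}C\,h|\ln h|&\text{if $(x,y)$ is unobstructed,}\\ C\sqrt{h|\ln h|}&\text{in general.}\end{cases}$$

The estimate is uniform near the source and across the cut locus.

**Theorem 1.2 (Finite smoothness).** *Let $\mathcal F$ be of class $s$, and let $0<\alpha<s/(s+2)$. Then Theorem 1.1 holds with at most $Ch^{-\alpha(d-1)/s}|\ln h|^{d-1}$ non-zero weights at each point, offsets $|e|\le Ch^{-2\alpha/s}|\ln h|$, and the error bounds $Ch^\alpha$ and $Ch^{\alpha/2}$ respectively.*

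For a constant metric these schemes are translation invariant, like any scheme built from the local values of the metric. We call *translation invariant scheme with $m$ entries* any operator
$$Lu(x)=\sum_{e\in S}c_e\,u(x+he),\qquad u=0\text{ outside }\Omega_h,$$
where $S\subset\mathbb Z^d$ has at most $m$ elements. The offsets are unrestricted, and the coefficients $c_e\in\mathbb R$ have arbitrary signs. We say that $L$ *approximates a norm $F$ within $\delta$* if it is invertible and if, for some $\varepsilon>0$,
$$\big|\,\varepsilon\ln|(L^{-1})_{xy}|+F(y-x)\,\big|\le\delta\qquad\text{for all }x,y\in K\cap\Omega_h. \tag{2}$$

**Theorem 1.3 (Optimality).** *Let $K$ be a ball, and let $h=1/n$ with $n$ an integer.*

*(i) There are an analytic norm $F$ and $c>0$ with the following property. For each $\alpha\in\,]0,1]$ and all large $n$, a translation invariant scheme approximating $F$ within $h^\alpha$ has at least $c\,\alpha^d|\ln h|^{d-1}$ entries.*

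*(ii) For each $s\ge3$ there is a norm $F$ of class $s$ with the following property. For each $\alpha\in\,]0,1]$, each $\nu<\alpha(d-1)/s$ and all large $n$, such a scheme has at least $h^{-\nu}$ entries.*

**Contributions.** Besides these three theorems, we obtain two tools of independent interest. The first is an approximation of analytic strongly convex bodies, at an exponential rate, by sub-level sets of exponential sums with positive coefficients and integer frequencies. The second is an error estimate for monotone linear schemes which requires essentially only the position of that sub-level set. We also show that, in the setting of Theorem 1.1, $L_h^{-1}$ can be applied with small entrywise relative error at quasi-linear cost.

**Outline.** Geometric preliminaries are gathered in §2. The scheme is constructed in §3, and Theorems 1.1 and 1.2 are proved in §4. Theorem 1.3 is proved in §5, and optimal transport is discussed in §6.

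**Remark 1.4 (Comparison with graph distances).** A linear scheme for any norm is obtained by softening a graph distance, taking $w_e=\exp(-hF(e)/\varepsilon)$ with $\varepsilon\ll h$. The same mechanism gives the universal approximation property of log-sum-exp functions [5]. In this limit, however, $m$ offsets produce a unit ball with at most $m$ vertices. An accuracy $\delta$ then requires $m\ge c\,\delta^{-(d-1)/2}$ for every regular norm [11]. Theorem 1.1 replaces this power with a logarithm.

**Remark 1.5 (Origin of the techniques).** The link between the Green function of a random walk and a level set of its symbol goes back to Ney and Spitzer [13]. Fitting such a level set is a known design principle for Helmholtz stencils [2]. Our weights come from saddle point inversion, as in [9], and are pruned as in Tchakaloff's theorem [17]. The rate $h|\ln h|$ is analogous to the vanishing viscosity rate of [6, 7], which we do not use. The lower bound follows Warren's method [19].

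**Conventions and notations.** We write $|\cdot|$ for the Euclidean norm, and $\mathbb B(r)$ for the open ball of $\mathbb R^d$ of radius $r$ centered at the origin. The product $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^d$. Positive constants $c,C$ may depend on $d$, $\Omega$, $K$, $s$, $\alpha$ and the bounds on the metric, but never on $h$ or on the points considered.

## 2 Elements of Finsler geometry

Minimal paths exist and, when parametrized at constant speed, they solve Hamilton's equations for $H$, see e.g. [3]. The first lemma says that near the target, the distance is strongly curved only across the minimal paths.

**Lemma 2.1.** *There is $r_0\in\,]0,1]$ such that the following holds. Let $y\in\mathbb R^d$, $\psi:=\operatorname{dist}(\cdot,y)$, and $0<r:=\psi(x)\le2r_0$. Then $p:=-\nabla\psi(x)$ exists, $\mathcal F^*_x(p)=1$, and for $|v|\le cr$*
$$|\psi(x+v)-\psi(x)+\langle p,v\rangle|\le C\Big(\frac{|v_\perp|^2}{r}+|v|^2+\frac{|v|^4}{r^3}\Big), \tag{3}$$
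*where $v_\perp$ is the component of $v$ orthogonal to $\nabla_pH(x,p)$.*

*Proof.* Rescale space by $x=y+rX$. As $r\to0$, the Hamiltonian $H(y+rX,q)$ tends to $H(y,q)$ in $C^2$ on compact subsets of $\{q\ne0\}$, uniformly in $y$. Its flow, run backwards for unit time from $(0,q)$, ends at a point $(X(q),P(q))$. On the annulus $1/4\le\mathcal F_y^*(q)\le4$, this map tends in $C^1$ to $(-\nabla_pH(y,q),q)$. Hence, for small $r$, $X$ is injective there and has a $C^1$ inverse with bounded derivative.

At any point where the Lipschitz function $\psi$ is differentiable, $-\nabla\psi$ is the normalized initial momentum of a minimal path to $y$. Thus $-\nabla\psi$ agrees almost everywhere on $\{r/2<\psi<2r\}$ with the normalization of $P\circ X^{-1}$. It follows that $\psi$ is $C^2$ on this set, with $\|\nabla^2\psi\|\le C/r$.

Let $n:=\nabla_pH(x,-\nabla\psi)$. Differentiating $H(x,-\nabla\psi)=1/2$ yields $|\nabla^2\psi\,n|\le C$, and therefore
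$$|\langle v,\nabla^2\psi\,v\rangle|\le C(|v_\perp|^2/r+|v|^2).$$
Along $[x,x+v]$ the direction of $n$ varies by at most $C|v|/r$, which changes $v_\perp$ by at most $C|v|^2/r$. Taylor's formula gives (3). □

**Lemma 2.2.** *For small $\ell>0$ the following holds.*

*(i) If $x,y\in\overline\Omega$ and $\operatorname{dist}(x,y)\le2\ell$, then $\operatorname{dist}_\Omega(x,y)\le(1+C\ell)\operatorname{dist}(x,y)$.*

*(ii) Any $x,y\in K$ are joined by a path in $\Omega$ of length at most $\operatorname{dist}_\Omega(x,y)+C\ell$ which stays at Euclidean distance at least $\ell$ from $\partial\Omega$.*

*Proof.* (i) Join $x$ to $y$ by a segment, drawn if necessary in a chart which flattens $\partial\Omega$. This path has velocity $y-x+O(|y-x|^2)$, hence length $\mathcal F_x(y-x)+O(|y-x|^2)$. Conversely, freezing the metric along a minimal path gives $\operatorname{dist}(x,y)\ge\mathcal F_x(y-x)-C|y-x|^2$.

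(ii) Fix a smooth vector field which vanishes on $K$ and points strictly inwards on $\partial\Omega$. Apply its flow, for a time $C\ell$, to a path realizing $\operatorname{dist}_\Omega(x,y)$. □

## 3 The numerical scheme

The *symbol* of the scheme (1) is the convex function
$$M_x(p):=\sum_ew_e(x)\exp\langle p,e\rangle .$$
If $\psi$ is affine, then $\exp(-\psi/h)$ solves the scheme at $x$ exactly when $M_x(-\nabla\psi)=1$. We therefore want the set $\{M_x\le1\}$ to be close to the dual unit ball.

**Definition 3.1.** Fix $\kappa>0$. Non-negative weights $w_e(x)$, $x\in h\mathbb Z^d$, are *$(R,\eta)$-consistent* if for each $x$:

1. $w_e(x)=0$ for $|e|>R$, $w_e(x)\ge\kappa$ for $|e|=1$, and $M_x(0)\le3/4$;
2. $M_x(p)\le1$ when $\mathcal F_x^*(p)\le1-\eta$, and $M_x(p)\ge1$ when $\mathcal F_x^*(p)\ge1+\eta$.

The construction depends on a width of analyticity $\sigma>0$. We set $\eta_0:=0$ if $\mathcal F$ is analytic, and $\eta_0:=\sigma^s$ if it is of class $s$.

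**Theorem 3.2.** *There are $\sigma_0,\kappa,C>0$ such that, for small $h$ and $h^{1/3}\le\sigma\le\sigma_0$, there exist $(R,\eta)$-consistent weights with*
$$R=C\sigma^{-2}|\ln h|,\qquad\eta=C(h+\eta_0),\qquad\#\{e;\ w_e(x)\ne0\}\le C\big(|\ln h|/\sigma\big)^{d-1}.$$
*The weights at $x$ are determined by $h$, $\sigma$ and $\mathcal F_x$. In addition $\sum_e\sup_xw_e(x)\le3/4$.*

In the rest of this section $x$ is fixed and omitted. All estimates are uniform in $x$ and $\sigma$. We denote $\mathcal A_j:=\{p;\ 1/j<\mathcal F^*(p)<j\}$.

### 3.1 A holomorphic Hamiltonian

**Lemma 3.3.** *For $\sigma\le\sigma_0$ there is a uniformly strongly convex $C^1$ function $\mathcal H:\mathbb R^d\to\mathbb R$ such that $|\mathcal H-H+\frac12|\le C\eta_0$ on $\mathbb R^d$ and $|\nabla\mathcal H|\ge c$ on $\mathcal A_4$. It extends holomorphically to $\mathcal A_4+i\mathbb B(2\sigma)$, where its derivatives up to order three are bounded by $C$.*

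*Proof.* In the analytic case take $\mathcal H=H-\frac12$, and use homogeneity.

Otherwise, take $\zeta\in C_c^\infty(\mathbb R^d\setminus\{0\})$ equal to $1$ on $\mathcal A_4$. Let $f\in C_c^s$ be the product of $H$ with a second cutoff, equal to $1$ on the support of $\zeta$. Let $\varphi$ have a real, even, smooth and compactly supported Fourier transform, equal to $1$ near the origin. Set $f_\sigma:=f*\sigma^{-d}\varphi(\cdot/\sigma)$.

All moments of $\varphi$ of positive order vanish, so that $\|f_\sigma-f\|_{C^j}\le C\sigma^{s-j}$ for $j\le2$. Moreover $\varphi$ is entire, and $\varphi(\cdot+i\xi)$ is bounded in $L^1$ for $|\xi|\le2$. Hence $f_\sigma$ is entire, and its derivatives up to order three are bounded by $C\|f\|_{C^3}$ on $\mathbb R^d+i\mathbb B(2\sigma)$. The function $\mathcal H:=H-\frac12+\zeta(f_\sigma-f)$ has the required properties when $\sigma_0$ is small. □

Up to reducing $\sigma_0$, Taylor's formula gives
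$$-C|\xi|^2\le\operatorname{Re}\mathcal H(q+i\xi)-\mathcal H(q)\le-c|\xi|^2,\qquad q\in\mathcal A_4,\ |\xi|\le\sigma. \tag{4}$$

### 3.2 Saddle point weights

Fix $\kappa>0$ so small that
$$a(p):=1-2\kappa\sum_{j=1}^d\cosh p_j\ge\tfrac12\qquad\text{on }\mathcal A_4.$$
The $2d$ unit offsets will carry the weight $\kappa$, and thus contribute $1-a$ to the symbol. The other offsets should contribute approximately
$$\Phi:=a\exp(T\mathcal H),\qquad T:=A\sigma^{-2}|\ln h|,$$
where $A$ is a large constant. Note that $\sigma^{-1}\le T\le h^{-1}$ for small $h$.

Let $\chi\in C_c^\infty(\mathbb B(1))$ be even, with values in $[0,1]$, and equal to $1$ on $\mathbb B(1/2)$. For $q\in\mathcal A_3$ and $e\in\mathbb Z^d$ define
$$I(q,e):=\frac1{(2\pi)^d}\int\Phi(q+i\xi)\exp(-\langle q+i\xi,e\rangle)\,\chi(\xi/\sigma)\,d\xi .$$
Let $q_e$ be the solution to $T\nabla\mathcal H(q_e)=e$, and set
$$\mathcal E:=\{e\in\mathbb Z^d;\ q_e\in\mathcal A_3\},\qquad\bar w_e:=I(q_e,e)\ \text{ for }e\in\mathcal E,$$
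with $\bar w_e:=0$ otherwise. By Lemma 3.3, $cT\le|e|\le CT$ for all $e\in\mathcal E$.

**Proposition 3.4.** *If $A$ is large enough, then for small $h$ one has $\bar w_e>0$ for all $e\in\mathcal E$, and*
$$\Big|\exp(-T\mathcal H(p))\sum_{e}\bar w_e\exp\langle p,e\rangle-a(p)\Big|\le h^2\qquad\text{for all }p\in\mathcal A_2. \tag{5}$$

*Proof. Positivity.* The integral $I$ is real, since changing $\xi$ to $-\xi$ conjugates the integrand. At $q=q_e$ the terms of the exponent which are linear in $\xi$ cancel. Setting $\xi=z/\sqrt T$, we find that $\bar w_e$ is a positive multiple of
$$\int a\Big(q_e+\frac{iz}{\sqrt T}\Big)\exp\Big(-\tfrac12\langle z,\nabla^2\mathcal H(q_e)z\rangle+O\Big(\frac{|z|^3}{\sqrt T}\Big)\Big)\,\chi\Big(\frac z{\sigma\sqrt T}\Big)\,dz .$$
By (4) the integrand is dominated by $C\exp(-c|z|^2)$. Since $\sigma\sqrt T\to\infty$, the integral equals
$$(2\pi)^{d/2}a(q_e)\det(\nabla^2\mathcal H(q_e))^{-1/2}+o(1)$$
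uniformly in $e$. It is therefore positive.

*An exact identity.* Fix $p\in\mathcal A_2$, and let
$$J_e(q):=\exp(\langle p,e\rangle-T\mathcal H(p))\,I(q,e).$$
The numbers $J_e(p)$ are the Fourier coefficients of
$$g(\xi):=\exp(-T\mathcal H(p))\,\Phi(p+i\xi)\,\chi(\xi/\sigma),$$
which is smooth and supported in $]-\pi,\pi[^d$. By (4) and Cauchy's estimates, its derivatives of order $j$ are $O(T^j)$. Hence
$$\sum_{e\in\mathbb Z^d}J_e(p)=g(0)=a(p),\qquad|J_e(p)|\le C(T/|e|)^{2d}. \tag{6}$$

*Moving to the saddle points.* The normalized sum in (5) is $\sum_e\bar J_e$, where $\bar J_e:=J_e(q_e)$ for $e\in\mathcal E$ and $\bar J_e:=0$ otherwise. We compare it with (6) term by term.

The function
$$f_e(q):=T(\mathcal H(q)-\mathcal H(p))-\langle q-p,e\rangle$$
vanishes at $p$, is minimal at $q_e$, and is strongly convex with modulus $cT$. Thus
$$f_e(q)\le-cT|q-p|^2\qquad\text{on the segment }[p,q_e].$$
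By the Cauchy–Riemann equations, differentiating $I$ in $q$ amounts to differentiating its holomorphic factor in $\xi$. An integration by parts moves this derivative to the cutoff, whose gradient is supported where $|\xi|\ge\sigma/2$. Using (4) we obtain, for $q\in\mathcal A_3$,
$$|J_e(q)|\le C\exp f_e(q),\qquad|\nabla J_e(q)|\le C\exp(f_e(q)-cT\sigma^2).$$

Let $\tau:=\exp(-cT\sigma^2)=h^{cA}$, where $c$ is small and independent of $A$. There are two cases.

- If $|q_e-p|\le\sigma$, then $e\in\mathcal E$. Integrating along $[p,q_e]$ gives $|\bar J_e-J_e(p)|\le C\tau$.
- Otherwise, let $q'\in[p,q_e]$ be at distance $\sigma$ from $p$. The quantities $|\bar J_e|$, $|J_e(q')|$ and $|J_e(p)-J_e(q')|$ are all at most $C\tau$, and the same bound follows.

We use this bound when $|e|\le T\tau^{-1/(2d)}$. The other offsets lie outside $\mathcal E$, and for them we use (6, right). The left-hand side of (5) is thus at most
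$$CT^d\sqrt\tau\le Ch^{cA/2-d},$$
which concludes the proof for large $A$. □

### 3.3 Pruning the stencil

The set $\mathcal E$ has about $T^d$ elements. Most of them can be discarded, because the symbol only needs to be accurate on the hypersurface $\Sigma:=\{\mathcal H=0\}$. Note that $\Sigma$ bounds a convex body, and that $|\mathcal F^*-1|\le C\eta_0$ on $\Sigma$. The constant $A$ is fixed from now on.

**Proposition 3.5.** *There are weights $\tilde w_e\ge0$, $e\in\mathcal E$, at most $C(|\ln h|/\sigma)^{d-1}$ of which are non-zero, such that*
$$\Big|\sum_e\tilde w_e\exp\langle p,e\rangle-a(p)\Big|\le2h^2\qquad\text{for all }p\in\Sigma .$$

*Proof.* Let $g_e(p):=\bar w_e\exp\langle p,e\rangle$. By the holomorphic implicit function theorem, $\Sigma$ is a graph over its tangent plane near each of its points. The parametrization $\pi$ is holomorphic on $\{t\in\mathbb C^{d-1};\ |t|\le2c\sigma\}$, and it obeys $\mathcal H\circ\pi=0$ and $|\pi(t)-\pi(0)|\le\sigma$. Partition $\Sigma$ into at most $C\sigma^{1-d}$ cells, each contained in a real patch $\{\pi(t);\ t\in\mathbb R^{d-1},\ |t|\le c\sigma\}$.

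Write $\pi(t)=q+i\xi$. From $\mathcal H(q+i\xi)=0$ and (4) we get $\mathcal H(q)\le C\sigma^2$. All terms of the sum in (5) are non-negative, so that
$$|g_e(\pi(t))|=g_e(q)\le2\exp(T\mathcal H(q))\le h^{-C}.$$
By Cauchy's estimates, the Taylor polynomial of $g_e\circ\pi$ of degree $D$ approximates it within $2^{-D}h^{-C}$ for $|t|\le c\sigma$. We choose $D=O(|\ln h|)$ so that this error is at most $h^{d+3}$.

Thus each $g_e$ is within $h^{d+3}$, uniformly on $\Sigma$, of a function $P_e$ which is polynomial in $t$ on each cell. All the $P_e$ belong to one real vector space, of dimension $m\le C(D/\sigma)^{d-1}$.

Let $N:=\#\mathcal E\le Ch^{-d}$. By Carathéodory's theorem, $N^{-1}\sum_eP_e=\sum_e\theta_eP_e$ for a convex combination with at most $m+1$ non-zero coefficients. Setting $\tilde w_e:=N\theta_e\bar w_e$ changes the sum on $\Sigma$ by at most $2Nh^{d+3}\le h^2$. We conclude using (5). □

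*Proof of Theorem 3.2.* Take the weights $\tilde w_e$, together with the weight $\kappa$ on the unit offsets. Then $|M-1|\le2h^2$ on $\Sigma$.

By convexity, $M\le2$ on a fixed ball $\mathbb B(c)$, whence $\tilde w_e\le2\exp(-c|e|)$. The sum of these bounds over $|e|\ge cT$ tends to zero with $h$. Since $2d\kappa\le1/2$, we obtain $\sum_e\sup_xw_e(x)\le3/4$.

For $p\in\Sigma$, the function $t\mapsto M(tp)$ is convex, is at most $3/4$ at $t=0$, and is within $2h^2$ of $1$ at $t=1$. It is therefore at most $1$ on $[0,1-h]$, and at least $1$ on $[1+h,\infty[$. Since $|\mathcal F^*(p)-1|\le C\eta_0$, the weights are consistent with $\eta=C(h+\eta_0)$. □

## 4 Finsler distance to a point

The next result applies to any consistent weights. In particular, no regularity of $x\mapsto w_e(x)$ is needed, which matters since pruning provides none.

**Theorem 4.1.** *Let $\mathcal F$ be regular, let the weights be $(R,\eta)$-consistent, and set $\beta:=Rh+h|\ln h|$. If $\eta+\beta$ is small enough, then for all $x,y\in K\cap\Omega_h$*
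$$|U_h(x,y)-\operatorname{dist}_\Omega(x,y)|\le\begin{cases}C(\eta+\beta)&\text{if $(x,y)$ is unobstructed,}\\ C(\eta+\sqrt\beta)&\text{in general.}\end{cases}$$
*The constants may depend on $\kappa$.*

*Proof of Theorems 1.1 and 1.2.* Combine Theorems 3.2 and 4.1. In the analytic case choose $\sigma=\sigma_0$, so that $\eta+\beta\le Ch|\ln h|$. In class $s$ choose $\sigma=h^{\alpha/s}$. Then $\eta\le Ch^\alpha$, and $\beta\le Ch^{1-2\alpha/s}|\ln h|\le Ch^\alpha$ because $\alpha<s/(s+2)$. □

**Notations.** Let $Wu(x):=\sum_ew_e(x)u(x+he)$. For a finite set $X\subset h\mathbb Z^d$, let
$$G_X:=\sum_{n\ge0}(W|_X)^n,$$
extended by zero, and let $G:=G_{\Omega_h}=L_h^{-1}$. The entry $G_X(x,y)$ is the sum, over the lattice paths from $x$ to $y$ in $X$, of the products of their weights. It increases with $X$, and $0\le G_X\le4$. Splitting paths at their first visit to $z$ gives
$$G(x,y)\ge\frac{G(x,z)\,G(z,y)}{G(z,z)}\ge\tfrac14\,G(x,z)\,G(z,y). \tag{7}$$
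Since the row sums of $W$ are less than $1$, the comparison principle holds. Namely, if $u\ge Wu$ on a finite set, and $u\ge0$ at the other points reached by its stencils, then $u\ge0$ on that set.

### 4.1 Perturbations of the symbol

The next lemma absorbs the Taylor remainder (3). It uses the fact that a tangential displacement of size $\sqrt\delta$ only changes $\mathcal F^*$ by $O(\delta)$.

**Lemma 4.2.** *For each $C_0>0$ there are $\lambda,\delta_0>0$ with the following property. Let $\eta\le\delta\le\delta_0$ and $\mathcal F_x^*(p)=1$. Define $e_\perp$ as in Lemma 2.1, and*
$$E(e):=C_0\Big(\delta|e|+\min\{\delta|e_\perp|^2,\sqrt\delta\,|e_\perp|\}\Big).$$
*Then*
$$\sum_ew_e(x)\exp\big((1-\lambda\delta)\langle p,e\rangle+E(e)\big)\le1\le\sum_ew_e(x)\exp\big((1+\lambda\delta)\langle p,e\rangle-E(e)\big). \tag{8}$$

*Proof.* Let $\xi$ be uniformly distributed on the unit sphere of the hyperplane orthogonal to $\nabla_pH(x,p)$. Let $\zeta$ be uniformly distributed on a fixed Euclidean sphere, centered at the origin and contained in $\{\mathcal F_x^*\le1/2\}$. The logarithms of their moment generating functions are convex, radial in the respective spaces, and non-degenerate at the origin. Since non-zero integer vectors have norm at least $1$, there is $c_1>0$ such that
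$$\ln\mathbb E\exp\langle\xi,v\rangle\ge c_1\min\{|v_\perp|^2,|v_\perp|\},\qquad\ln\mathbb E\exp\langle\zeta,e\rangle\ge c_1|e| \tag{9}$$
for all $v\in\mathbb R^d$ and $e\in\mathbb Z^d$.

Let $B:=\max\{1,2C_0/c_1\}$ and $q:=(1-b\delta)p+B\sqrt\delta\,\xi$. For small $\delta$, Taylor's formula gives
$$\mathcal F^*_x(q)\le1-b\delta+CB^2\delta.$$
This is at most $1-\eta$ if $b\ge b_0:=1+CB^2$. In that case $M_x(q)\le1$, and also $M_x(\zeta)\le1$. Taking expectations, and applying Hölder's inequality with $\theta:=B\delta\le1/2$, we get
$$\sum_ew_e\,\big(\mathbb E\exp\langle q,e\rangle\big)^{1-\theta}\big(\mathbb E\exp\langle\zeta,e\rangle\big)^{\theta}\le1 .$$
By (9), this implies (8, left) with $1-\lambda\delta=(1-B\delta)(1-b\delta)$. Every fixed $\lambda\ge\lambda_0:=B+b_0$ is obtained in this way, for small $\delta$, by choosing $b=(\lambda-B)/(1-B\delta)$.

Now take $\lambda:=\lambda_0+2$. By the Cauchy–Schwarz inequality, $M_x((1+\delta)p)^2$ is at most the product of the left sum in (8) with parameter $\lambda_0$ and the right sum with parameter $\lambda$. Since $M_x((1+\delta)p)\ge1$, we obtain (8, right). □

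### 4.2 Local sub-solutions and super-solutions

**Proposition 4.3.** *There are $C_1,C$ such that the following holds when $\eta+\beta$ is small. Let $y\in h\mathbb Z^d$, $\psi:=\operatorname{dist}(\cdot,y)$, and $C_1Rh\le\ell\le r_0$. Set*
$$X_y:=\{z\in h\mathbb Z^d;\ \psi(z)\le2\ell\},\qquad\omega:=C(\eta\ell+\beta).$$
*Then for $x\in X_y$*
$$G_{X_y}(x,y)\le\exp\Big(-\frac{\psi(x)-\omega}h\Big),\qquad\text{and}\qquad G_{X_y}(x,y)\ge\exp\Big(-\frac{\psi(x)+\omega}h\Big)\ \text{ if }\psi(x)\le\ell. \tag{10}$$

*Proof.* Let $\rho:=Rh$ and $r_1:=\Lambda\rho$. The constant $\lambda$ is chosen below, and then $\Lambda\ge\lambda$ is taken large. For $r\ge r_1/2$ define
$$\delta(r):=\eta+\rho+\frac hr+\frac{\rho^2}{r^2},\qquad\phi_\pm(r):=r\pm\lambda\int_{r_1}^r\delta(t)\,dt,\qquad u_\pm:=\exp\big(-\phi_\pm(\psi)/h\big).$$
If $\Lambda$ is large and $\eta+\beta$ is small, then $\delta\le\delta_0$ and $\lambda\delta\le1/2$. Hence $1/2\le\phi_\pm'\le3/2$, and
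$$|\phi_\pm(r)-r|\le C(\eta\ell+\beta)\qquad\text{for }r_1\le r\le2\ell. \tag{11}$$

*The barriers.* Let $r:=\psi(x)\in[r_1,2\ell]$, $p:=-\nabla\psi(x)$, $\delta:=\delta(r)$ and $|e|\le R$. The increment $\Delta:=\psi(x)-\psi(x+he)$ obeys $|\Delta|\le Ch|e|\le r/2$. By (3),
$$\Big|\frac\Delta h-\langle p,e\rangle\Big|\le C\Big(\frac{h|e_\perp|^2}r+\rho|e|+\frac{\rho^3}{r^3}|e|\Big)\le C\Big(\min\{\delta|e_\perp|^2,\sqrt\delta\,|e_\perp|\}+\delta|e|\Big),$$
where we used $h/r\le\delta$ and $h|e_\perp|/r\le\rho/r\le\sqrt\delta$.

On $[r/2,2r]$ one has $|\phi_\pm''|\le C\lambda\delta/r$, so that
$$\Delta^2|\phi_\pm''|/h\le C\delta|e|\,\lambda\rho/r\le C\delta|e|.$$
Therefore
$$\Big|\frac{\phi_\pm(r)-\phi_\pm(r-\Delta)}h-(1\pm\lambda\delta)\langle p,e\rangle\Big|\le E(e),$$
where the constant $C_0$ in $E$ is independent of $\lambda$ and $\Lambda$. We take the values of $\lambda$ and $\delta_0$ given by Lemma 4.2 for this $C_0$. Then (8) yields
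$$Wu_-\le u_-\quad\text{and}\quad Wu_+\ge u_+\qquad\text{on the ring }\{r_1\le\psi\le2\ell\}.$$

*The core.* A grid point $x$ with $\psi(x)<r_1$ is joined to $y$ by at most $CR$ unit steps. These stay in $X_y$ if $C_1$ is large. Thus $\kappa^{CR}\le G_{X_y}(x,y)\le4$, which proves (10) at such points because $Rh\le\beta$.

*Comparison.* The stencils of the ring only reach core points with $\psi\ge r_1/2$, where $0\le\phi_\pm(\psi)\le r_1$. Outside $X_y$ one has $G_{X_y}=0$ and $u_+\le u_0:=\exp(-\phi_+(2\ell)/h)$. Positive constants are super-solutions, so the comparison principle gives
$$\kappa^{CR}(u_+-u_0)\le G_{X_y}(\cdot,y)\le4\exp(r_1/h)\,u_-\qquad\text{on the ring.}$$
If $\psi\le\ell$, then $u_0\le\exp(-\ell/h)u_+\le u_+/2$. We conclude using (11). □

### 4.3 Gluing the local estimates

Chaining the local estimates only loses powers of $h$ in $G$, hence multiples of $h|\ln h|$ in $U_h$. This is how we cross the cut locus.

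*Proof of Theorem 4.1.* In the unobstructed case, let $D:=\operatorname{dist}$ and $\gamma:=0$, and let $\ell$ be a small constant depending on $K$. In the general case, let $D:=\operatorname{dist}_\Omega$, $\ell:=\sqrt\beta$ and $\gamma:=C\ell$. In both cases Proposition 4.3 applies, and it suffices to prove
$$|U_h(x,y)-D(x,y)|\le C(\gamma+\eta+\beta/\ell). \tag{12}$$

*Upper bound on $U_h$.* There is a path from $x$ to $y$, of length at most $D(x,y)+C\gamma$, whose distance to $\partial\Omega$ exceeds a large fixed multiple of $\ell$. This holds by assumption in the first case, and by Lemma 2.2 (ii) in the second.

Cut this path into $n\le C/\ell$ arcs of length at most $\ell/2$, and round their endpoints to grid points $x=x_0,\dots,x_n=y$. Then $\operatorname{dist}(x_{j-1},x_j)\le\ell$ and $X_{x_j}\subset\Omega_h$. By (7) and (10),
$$U_h(x,y)\le\sum_{j=1}^n\big(\operatorname{dist}(x_{j-1},x_j)+\omega+h\ln4\big)\le D(x,y)+C\gamma+C(\omega+h)/\ell .$$

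*Lower bound on $U_h$.* Fix $x$, and let $y\in\Omega_h$ be arbitrary. Consider a lattice path from $x$ to $y$ with positive weight. Either it stays in $\{\operatorname{dist}(\cdot,y)\le\ell\}$, or it has a last vertex $z$ outside this set. In the second case $\operatorname{dist}(z,y)\le\ell+CRh\le2\ell$, and the path stays in $X_y$ from $z$ on. Hence
$$G(x,y)\le G_{X_y}(x,y)+\sum_{\substack{z\in\Omega_h\\ \ell<\operatorname{dist}(z,y)\le2\ell}}G(x,z)\,G_{X_y}(z,y). \tag{13}$$
Define
$$\tau:=\gamma+\frac{\omega+(d+1)h|\ln h|}\ell,\qquad\mu:=\max_{y\in\Omega_h}G(x,y)\exp\Big(\frac{(1-\tau)D(x,y)}h\Big),$$
and note that $\tau<1$ when $\eta+\beta$ is small. For $z\in\Omega_h\cap X_y$ one has $D(z,y)\le(1+\gamma)\operatorname{dist}(z,y)$, by Lemma 2.2 (i). With (10), this gives
$$G_{X_y}(z,y)\exp\Big(\frac{(1-\tau)D(z,y)}h\Big)\le\exp\Big(\frac{\omega-(\tau-\gamma)\operatorname{dist}(z,y)}h\Big).$$
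The right-hand side is at most $\exp(\omega/h)$, and is at most $h^{d+1}$ when $\operatorname{dist}(z,y)>\ell$.

The sum in (13) has at most $Ch^{-d}$ terms. The triangle inequality for $D$ therefore yields
$$\mu\le\exp(\omega/h)+Ch\,\mu,$$
hence $\mu\le2\exp(\omega/h)$. In other words $U_h\ge(1-\tau)D-\omega-h\ln2$. Since $D$ is bounded on $\overline\Omega\times\overline\Omega$, this completes the proof of (12). □

## 5 Optimality of the stencil size

We show that schemes with few entries produce too few distinct distance functions to approximate every norm. We use the following bound of Warren [19], in the form of Pollack and Roy [15] which allows zero signs.

*A family of $P$ real polynomials of degree at most $D\ge1$ in $k$ variables realizes at most $(CDP)^k$ sign patterns in $\{-1,0,1\}^P$, where $C$ is an absolute constant.*

In this section $K$ is a ball, and the constants do not depend on $\alpha$.

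**Lemma 5.1.** *Let $h$ be small, $h\le\delta\le1$ and $m\ge1$. Consider the norms $F\le2|\cdot|$ which are approximated within $\delta$ by some translation invariant scheme with $m$ entries. They are covered by at most $h^{-Cm}$ subsets of $C^0(\mathbb S^{d-1})$ of diameter at most $C\delta$.*

*Proof.* Offsets with $h|e|>\operatorname{diam}\Omega$ play no role. There are thus at most $(Ch^{-d})^m$ stencils $S$ to consider. Fix one of them. The entries of $L$ are linear in $(c_e)_{e\in S}$. Denoting by $\operatorname{adj}$ the adjugate matrix, introduce the polynomials
$$Q_{x,y,j}:=\operatorname{adj}(L)_{xy}^2-z^{2j}\det(L)^2,\qquad x,y\in K\cap\Omega_h,\quad0\le j\le\Big\lceil\frac{2\operatorname{diam}K+1}\delta\Big\rceil,$$
in the at most $m+1$ variables $(c_e)_{e\in S}$ and $z$. Their number and their degrees are at most $h^{-C}$. They therefore realize at most $h^{-Cm}$ sign patterns.

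Given a scheme obeying (2), set $z:=\exp(-\delta/\varepsilon)$ and $U(x,y):=-\varepsilon\ln|(L^{-1})_{xy}|$. Then $Q_{x,y,j}$ has the sign of $j\delta-U(x,y)$. Since $-\delta\le U\le2\operatorname{diam}K+1$, the sign pattern determines $U$ up to $\delta$.

Consequently, two norms associated with the same stencil and the same sign pattern differ by at most $3\delta$ at all the vectors $y-x$. These vectors are $Ch$-dense in a fixed ball around the origin, and the norms are 2-Lipschitz and homogeneous. The result follows since $h\le\delta$. □

*Proof of Theorem 1.3.* We choose the norm at random, in the form
$$F(v)=|v|\big(1+\theta f(v/|v|)\big).$$
Here $f$ is a series with independent coefficients $t_{jl}$, uniformly distributed in $[-1,1]$. In both constructions below, $\|f\|_{C^2}$ has a deterministic bound. For a small fixed $\theta>0$, the function $F^2$ is thus strongly convex and $F\le2|\cdot|$. By the inverse function theorem, the Legendre transform $H$ of $F^2/2$ is analytic, respectively $C^s$, away from the origin whenever $f$ is.

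(i) Let
$$f:=\sum_{j,l}\exp(-j)\,t_{jl}Y_{jl},$$
where $(Y_{jl})_l$ is a real orthonormal basis of the spherical harmonics of degree $j$. Their number and their uniform norms grow polynomially in $j$. Hence $\sum t_{jl}|v|^jY_{jl}(v/|v|)$ is harmonic in the unit ball, with deterministic local bounds. Restricting it to the sphere of radius $\exp(-1)$ shows that $f$ is analytic, with the required $C^2$ bound.

Suppose that $F$ belongs to a given set of diameter $C\delta$. Then each $t_{jl}$ is confined to a given interval of length $C\delta\exp(j)$. For small $\delta$ and $j\le|\ln\delta|/4$, this event has probability at most $\sqrt\delta$. There are at least $c|\ln\delta|^{d-1}$ such coefficients, so the set has probability at most $\exp(-c|\ln\delta|^d)$.

By Lemma 5.1, the event that some scheme with $m$ entries approximates $F$ within $\delta=n^{-\alpha}$ has outer probability at most
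$$\exp\big(Cm\ln n-c\,\alpha^d(\ln n)^d\big).$$
For $m=\lfloor c\,\alpha^d(\ln n)^{d-1}/(2C)\rfloor$ this is summable in $n$, because $d\ge2$. The Borel–Cantelli lemma gives the result almost surely, simultaneously for all rational $\alpha$. The general case follows by choosing a rational number in $[\alpha/2,\alpha]$.

(ii) For each $j\ge1$, choose $N_j\ge c\,2^{j(d-1)}$ smooth functions $\varphi_{jl}$ on the sphere with disjoint supports, uniform norm $1$, and $C^s$ norm at most $C2^{js}$. The series
$$f:=\sum_{j\ge1}j^{-2}2^{-js}\sum_lt_{jl}\varphi_{jl}$$
converges in $C^s$, with a deterministic bound.

Condition on the coefficients of all levels other than $j$. Membership of $F$ in a set of diameter $C\delta$ then confines each $t_{jl}$ to an interval of length $C'\delta j^22^{js}$. Take the largest $j$ for which this length is at most $1$. The set has probability at most $2^{-N_j}$, and $N_j\ge\delta^{-(d-1)/s+o(1)}$.

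With $\delta=n^{-\alpha}$ and $m=\lfloor n^\nu\rfloor$, where $0<\nu<\alpha(d-1)/s$, the bound $n^{Cm}2^{-N_j}$ is summable in $n$. We conclude as in (i), first for rational $\alpha$ and $\nu$, and then in general by monotonicity. □

## 6 Application to regularized optimal transport

In this section $\mathcal F$ is analytic, and $L_h=\mathrm{Id}-W$ is the scheme of Theorem 1.1. Consider two probability measures on $K\cap\Omega_h$. Sinkhorn's algorithm with the positive kernel $G=\exp(-U_h/h)$ minimizes
$$\sum_{x,y}P_{xy}\,U_h(x,y)+h\sum_{x,y}P_{xy}\ln P_{xy}$$
over their couplings $P$, see [4, §5]. The second sum is $O(h|\ln h|)$. By Theorem 1.1, the minimum is thus within $C\sqrt{h|\ln h|}$ of the optimal transport cost for $\operatorname{dist}_\Omega$. It is within $Ch|\ln h|$ if all pairs of points in the two supports are unobstructed.

Each iteration applies $G$ and $G^\top$ to non-negative vectors. The entries range over exponentially many scales, so a small *relative* error is needed in each of them.

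**Proposition 6.1.** *Fix $k\ge1$, assume that $L_h$ is assembled, and let $f\ge0$ be supported in $K$. The entries of $Gf$ and of $G^\top f$ in $K$ can be computed with relative error at most $h^k$, using $O(h^{-d}|\ln h|^{d+1})$ arithmetic operations and comparisons on real numbers.*

The algorithm combines the push operation of [1] with decreasing thresholds, as in [10].

*Proof.* By Theorem 3.2, both the row sums and the column sums of $W$ are at most $3/4$. It thus suffices to treat $G$. Let $\gamma:=c\,h^{k+1}$ and $J:=\lceil\log_2(7/\gamma)\rceil$.

*Algorithm.* Start from $u=0$, with all grid points *open*, and maintain the residual $r:=f-L_hu$. To *push* a point $y$ means to add $r(y)$ to $u(y)$. This preserves $r\ge0$, and updating $r$ involves one column of $W$.

At the start of each stage, let $\tau$ be half the largest residual at an open point. Stop if $\tau=0$ or if no point is open. Otherwise, push open points with $r(y)>\tau$ until none is left. A point is closed for good at the end of the $J$-th stage following that of its first push.

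*Cost.* Since $r\ge0$, the increment $v$ of $u$ during a stage obeys $v\le2\tau+Wv$ at open points, and it vanishes elsewhere. Thus $\|v\|_\infty\le8\tau$. Each point is therefore pushed at most $8$ times per stage, and at most $8(J+1)$ times in all. The matrix $W$ has $O(h^{-d}|\ln h|^{d-1})$ non-zero entries, and each update costs $O(|\ln h|)$ if the open points are kept in a heap. This gives the announced count.

*Accuracy.* The threshold is at least halved from one stage to the next. A point first pushed at threshold $\tau_0$ has $u(y)>\tau_0$. Its residual is at most $2^{-J}\tau_0$ when it is closed, and later stages add at most $6\cdot2^{-J}\tau_0$. Points which remain open end with a null residual. Hence $0\le r\le\gamma u$ at termination, which implies
$$(L_h+\gamma)^{-1}f\le u\le Gf .$$

Finally, one has entrywise
$$0\le G-(L_h+\gamma)^{-1}\le\gamma\sum_{n\ge0}(n+1)W^n.$$
On $K\times K$, Theorem 1.1 gives $G\ge\exp(-C/h)$, whereas the entries of $W^n$ are at most $(3/4)^n$. The terms with $n>C'/h$ thus sum to at most $G$ if $C'$ is large. The right-hand side is therefore at most $C\gamma h^{-1}G\le h^kG$ on $K\times K$, which concludes the proof. □

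## 7 Conclusions

The linear approach to geodesic distances is not confined to ellipsoidal geometries. Its cost is governed by the smoothness of the unit balls. For strongly convex analytic metrics, $O(|\ln h|^{d-1})$ entries per row give the accuracy $O(h|\ln h|)$ between unobstructed pairs, and no translation invariant scheme achieves an algebraic rate for all analytic norms with a smaller order of entries. No lattice reduction is used, so the construction applies in every dimension $d\ge2$.

These results are asymptotic. The constants have not been optimized, no numerical experiments are reported, and an implementation would need floating point numbers with a wide exponent range. We do not claim that the square root rate in the presence of obstacles is sharp, and squared distance costs are not treated.
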